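# Limits of Value Function Pruning in Budgeted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted Markov decision process (BMDP) is solved for all budgets at once by dynamic programming over lists of budget levels, which are pruned to keep them short. The usual guarantee charges the pruning error once per stage. With horizon $T$, optimal values in $[0,1]$ and arbitrary nonnegative costs, it gives error $\varepsilon$ using $O(T/\varepsilon)$ levels per state. We ask how far any choice of retained levels can improve on this.

Our first contribution is a matching lower bound of $\Omega(T/\varepsilon)$. It holds for stochastic policies, deterministic policies and strict budgets, even if the levels are chosen offline and the budget may be exceeded by a prescribed factor. The examples have exponentially many states and very widely spread costs.

Our second contribution accounts for the number of states $N$. Under an expected budget, $O(\varepsilon^{-1}\log(NT/\varepsilon))$ levels suffice for stochastic policies, and $O(\log^2(1/\varepsilon))$ times as many suffice for deterministic policies. For stochastic policies the worst case is $\Theta(\min\{T,\log N\}/\varepsilon)$ when $T\le N$ and $N^{-1/2}\le\varepsilon\le 1/\log N$. Strict budgets admit no such saving. For large $T$ and small $\varepsilon$, a BMDP with $O(T/\varepsilon)$ states, two actions and small integer costs requires $\Omega(T/\varepsilon)$ memory states of every $\varepsilon$-optimal controller that never overspends.

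## 1 Introduction

An advertiser who divides a budget among many customers needs to know the value of each customer at every level of spend. Boutilier and Lu [4] introduced *budgeted MDPs (BMDPs)* to supply this information. Their dynamic programming (DP) algorithm represents the value function (VF) of a state by a list of budget levels. Each level records an action and the level to use at every successor, so the lists also encode the policy.

The lists grow quickly and must be pruned. A single VF with range $[0,1]$ can be approximated within $O(1/k)$ by $k$ of its levels. But a level deleted at one state is lost to all of that state's predecessors, and the guarantee of [4, Obs. 8] adds up the errors of all stages. Without discounting, this multiplies the number of levels by the horizon $T$. It is natural to suspect that the factor is an artifact. A better rule might protect levels that have already lost value, coordinate deletions across states, or look ahead to see which levels will be needed.

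Our first contribution shows that, in the worst case, none of this helps. We build a BMDP in which *every* way of keeping $k$ levels per state has error $\Omega(\min\{1,T/k\})$. The bound is on the representation, so it holds however much computation goes into choosing the levels.

Our second contribution shows that the number of states $N$ matters in very different ways for expected and strict budgets. The table gives the worst-case number of levels needed for a small error $\varepsilon$, with values in $[0,1]$ and unrestricted costs.

| Model | Any number of states | $N$ states |
|---|---|---|
| Stochastic policies, expected budget | $\Theta(T/\varepsilon)$ | $\Theta(\min\{T,\log N\}/\varepsilon)$, if $T\le N$ and $N^{-1/2}\le\varepsilon\le1/\log N$ |
| Deterministic policies, expected budget | $\Theta(T/\varepsilon)$ | the same, up to a factor $O(\log^2(1/\varepsilon))$ |
| Strict budget | $\Theta(T/\varepsilon)$ | $\Theta(T/\varepsilon)$ for large $T$, already with $N=O(T/\varepsilon)$ |

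Thus, for models of polynomial size, the factor $T$ can be replaced by a polylogarithmic one under an expected budget, but not under a strict budget.

Sec. 2 reviews earlier work and Sec. 3 defines the model. Sec. 4 gives the general lower bounds, Sec. 5 the upper bounds, and Sec. 6 the bound for strict budgets. Longer proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Approximate DP under a Budget

Constrained MDPs [2] fix one expected budget, while BMDPs [4] treat it as a parameter. Meuleau *et al.* [14] parameterize VFs by a strict budget. Exact tradeoff curves can be exponentially large [10], but any one curve has a small approximation [15].

Rounding at every stage is the basis of approximation schemes for restricted shortest paths [9], stochastic dynamic programs [8], and deterministic constrained policies [12]. All of these divide the error tolerance by at least the number of stages. Near-linear time is now possible for restricted shortest paths when both criteria are relaxed [3]. Our results concern the size of a representation that serves every state and budget, and make no claim about running time.

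### 2.2 Summaries and Branching Programs

Repeated compression is also studied for mergeable summaries [1]. The q-digest [17] uses a dyadic hierarchy to summarize quantiles over $U$ items in space $O(\varepsilon^{-1}\log U)$. Thm. 5 applies such a hierarchy to prices. Cormode and Veselý [6] prove a lower bound for quantile summaries by repeatedly zooming into an interval that the summary represents poorly. Sec. 4 also zooms, but their adversary reacts to an online comparison-based algorithm, whereas our BMDP is fixed before any level is chosen.

Meka and Zuckerman [13] show that a linear threshold function of $m$ variables has one-sided $\varepsilon$-approximations by read-once branching programs of width $O(m/\varepsilon)$. A related construction is used to count knapsack solutions [7]. The closest lower bound we know is that of Braverman *et al.* [5], who show that approximating majority needs width $m^{\Omega(1)}$. Thm. 9 gives the optimal dependence on both $m$ and $\varepsilon$ for one-sided error, over an alphabet of size $O(m/\varepsilon)$.

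## 3 Pruned Tables for Budgeted MDPs

A BMDP has $N$ states, finitely many actions, transition probabilities $p^a_{ij}$, rewards $r^a_i\in\mathbb R$, costs $c^a_i\ge0$ and terminal utilities $u_i$. Every state has a zero-cost action. A *node* $\nu=(i,t)$ is a state with $t\le T$ stages to go. We use no discounting and no cap on budgets. The upper bounds also hold for stage-dependent rewards and costs, into which a discount can be folded. Logarithms are base 2, and $0<\varepsilon\le1/2$.

Let $V(\nu,b)$ be the optimal value at $\nu$ with budget $b$. Policies may depend on the history, and we consider three models:

- *Stochastic:* policies may randomize, and expected spend is at most $b$.
- *Deterministic:* policies may not randomize, and expected spend is at most $b$.
- *Strict:* spend is at most $b$ with probability one.

The BMDP is *normalized* if $0\le V(\nu,b)\le1$ for all $\nu$ and $b$. This does not depend on the model, since the three agree at $b=0$ and for large $b$.

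**Definition 1.** A *table* assigns a finite set of *entries* $(b,v)$ to every node. The only entry at $(i,0)$ is $(0,u_i)$. An entry at $(i,t)$, $t\ge1$, names an action $a$ and an entry $(b_j,v_j)$ at $(j,t-1)$ for every $j$ with $p^a_{ij}>0$. Its value and spend are
$$v=r^a_i+\sum_jp^a_{ij}v_j,\qquad b=c^a_i+\sum_jp^a_{ij}b_j ,$$
except that $b=c_i^a+\max_jb_j$ in the strict model. The *width* of the table is the largest number of entries at a node.

Let $\widetilde V(\nu,b)$ be the best value of an entry at $\nu$ with spend at most $b$. In the stochastic model, it is the best mean value of a mixture of entries with mean spend at most $b$. The *error* of the table is $\sup_{\nu,b}\,[V(\nu,b)-\widetilde V(\nu,b)]$.

Each breakpoint produced by the DP algorithms of [4] comes from one action and one breakpoint per successor. Their output is therefore a table, whichever points are deleted along the way. The standard analysis gives the following baseline.

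**Proposition 1.** *In each model, every normalized BMDP has a table of error at most $\varepsilon$ and width at most $2T/\varepsilon+3$.*

To see this, keep the best zero-spend candidate at each backup. For each multiple $g$ of $\varepsilon/T$ in $[0,1]$, also keep the cheapest candidate of value at least $g$ or, in the stochastic model, the two breakpoints whose values bracket $g$. Each stage then adds at most $\varepsilon/T$ to the error.

## 4 Lower Bounds for Arbitrary Pruning

### 4.1 Tiered Costs

We handle all three models together by spreading costs so far apart that only the most expensive action on a path matters.

Fix a reward unit $\sigma\in(0,1]$ and an overspending factor $\alpha\ge1$, and put $M=4\alpha/\sigma$. A *tiered BMDP* has deterministic transitions, zero terminal utilities, and states arranged in layers $0,\dots,T$. Layer 0 is a single absorbing state $\bot$ with no costs or rewards. Every state can *quit* to $\bot$ with no cost or reward. Its other actions are *moves* to the next lower layer. A move has an integer *tier* $\rho\ge0$, costs $M^\rho$, and has a reward that is an integer multiple of $\sigma$. Rewards are at most 1 in layer 1 and at most 0 in higher layers, so the BMDP is normalized.

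We measure rewards in units of $\sigma$ and identify a state $s$ in layer $t$ with the node $(s,t)$. Let $x(s,\rho)$ be the best total reward of a path from $s$ that uses no tier above $\rho$. Given a table, let $y(s,\rho)$ be the maximum of 0 and the values of the entries at $s$ whose paths use no tier above $\rho$.

**Observation 2.** *For a table of width $k$ in a tiered BMDP:*

*(a) $y(s,\cdot)$ is integer-valued, nondecreasing and at most $x(s,\cdot)$, and it takes at most $k$ positive values.*

*(b) If $y(s,\rho)>0$, some move of tier at most $\rho$, with reward $r$ and destination $s'$, satisfies $y(s,\rho)\le r+y(s',\rho)$.*

*(c) If $x(s,\rho)-y(s,\rho)\ge T/2$, then at $b=TM^\rho$ we have $V(s,b)-\widetilde V(s,\alpha b)\ge\sigma T/4$ in each model.*

Parts (a) and (b) follow directly from Defn. 1. For (c), every path with tiers at most $\rho$ is affordable, so $V(s,b)\ge\sigma x(s,\rho)$. Entries that use a higher tier have spend at least $M^{\rho+1}$ and value at most 1. A mixture with mean spend at most $\alpha b$ gives them total weight at most $\alpha T/M=\sigma T/4$. Hence $\widetilde V(s,\alpha b)\le\sigma y(s,\rho)+\sigma T/4$.

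### 4.2 Error at Every Stage

A state that offers a staircase of $4k$ values forces the table to drop most of them, at a loss of at least one unit each. Stacking $T$ such staircases proves nothing, because the range of values grows as fast as the error. We need a fresh staircase at each stage while the range grows by only one unit.

We obtain it by taking each step of the new staircase from a different state of the previous layer. If the table dropped the relevant value at that state, we gain a unit of error. If it kept the value, we charge a penalty of one unit, which keeps the steps evenly spaced. The BMDP contains every pattern of penalties, so it does not depend on the table.

**Theorem 3.** *For all integers $T,k\ge1$ and all $\alpha\ge1$, there is a normalized BMDP with deterministic transitions and $2^{O(kT)}$ states with the following property. In each model, for every table of width at most $k$, some node $\nu$ with $T$ stages to go and some budget $b$ satisfy*
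$$V(\nu,b)-\widetilde V(\nu,\alpha b)\ \ge\ \frac{T}{4(4k+T)} .$$

For $\varepsilon\le1/8$, the worst-case width is therefore at least $T/(32\varepsilon)$. Prop. 1 is optimal up to a constant in all three models.

### 4.3 A Smaller Example

When $T=O(1/\varepsilon)$, the range has room to grow by $T$ units per stage. A whole row of $T$ steps can then share one successor, and the penalty patterns are no longer needed.

**Theorem 4.** *For all integers $R\ge T\ge1$, there is a normalized BMDP with deterministic transitions, at most $3R\,2^T$ states and at most $RT+1$ actions, for which every table of width at most $RT/8$ has error at least $1/(16R)$ in each model.*

Both theorems use costs of very different magnitudes. In the stochastic model some such feature is necessary. If spends and slopes of VFs are at most 1, the optimal policies for a common grid of $O(1/\varepsilon)$ prices on spend already form a table of error $\varepsilon$.

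## 5 Expected Budgets and the Number of States

We next show that the exponential number of states in Thm. 4 is needed.

### 5.1 Stochastic Policies

A list of $O(NT/\varepsilon)$ prices on spend is enough to approximate every VF. We give each price a rank, namely the number of trailing zeros in its position on the list. A policy may switch to a higher price, and so spend less, only if its rank rises in proportion to the value lost. The total loss along a trajectory is then governed by the number of ranks.

**Theorem 5.** *In the stochastic model, every normalized BMDP has a table of error at most $\varepsilon$ and width at most $6\varepsilon^{-1}\lceil\log(7NT/\varepsilon)\rceil$. The table contains the entry $(0,V(\nu,0))$ at every node $\nu$.*

### 5.2 Deterministic Policies

Prices do not describe deterministic policies, whose VFs need not be concave. We instead merge policies that pass through a common node, using union by rank [19], and handle branching with a heavy-path decomposition [18].

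Fix a most likely successor for each node and action. A *spine policy* over a table $P$ names an action, a spine policy at the most likely successor, and an entry of $P$ at every other successor. At stage 0 it is empty. It thus traces a single path of nodes, its *spine*. The spine policy that remains at any node of this path is called a *tail*.

**Lemma 6.** *Let $\delta>0$. Suppose $n$ spine policies over $P$ are given, and all their tails have values in $[0,1]$. Each can be replaced by a spine policy from the same node, with no greater expected spend and with value smaller by at most $2\delta\log n$, so that at most $1/\delta+\log n+1$ distinct tails start at any node.*

Each branch off a spine is entered with probability at most $1/2$. Adding a layer of spine policies to a table therefore halves the value that depends on randomization. Starting from Thm. 5 and repeating $O(\log(1/\varepsilon))$ times gives the following.

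**Theorem 7.** *In the deterministic model, every normalized BMDP has a table of error at most $\varepsilon$ and width $O(\varepsilon^{-1}\log^2(1/\varepsilon)\log(NT/\varepsilon))$. If transitions are deterministic, width $O(\varepsilon^{-1}\log(NT/\varepsilon))$ suffices.*

**Corollary 8.** *Let $N\ge2^{17}$, $T\le N$ and $N^{-1/2}\le\varepsilon\le1/\log N$. Over normalized BMDPs with at most $N$ states, the worst-case width needed for error $\varepsilon$ is $\Theta(\min\{T,\log N\}/\varepsilon)$ in the stochastic model. The same holds in the deterministic model if transitions are deterministic, and up to a factor $O(\log^2(1/\varepsilon))$ otherwise.*

The upper bounds are Prop. 1 and Thms. 5 and 7. For the lower bound, apply Thm. 4 with $R=\lfloor1/(17\varepsilon)\rfloor$ and horizon $\min\{T,\lfloor(\log N)/17\rfloor\}$.

## 6 Strict Budgets

Under a strict budget, savings on one trajectory cannot pay for spending on another, and a small natural example already has the worst behavior. Consider a customer who converts only after $m$ paid contacts, each with a random price.

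The BMDP $\mathcal M_k$ has a *hub* state, *offer* states $0,1,\dots,8k$, and an absorbing state. From the hub, the process moves at no cost to a uniformly random offer. At offer $j$ one can pay $j$ and return to the hub, or quit to the absorbing state for free. The only payoff is a terminal utility of 1 at the hub.

A *controller with $k$ memory states* knows the stage and the current state, and otherwise remembers only an element of $\{1,\dots,k\}$. It may randomize both its action and the memory update made after each transition. A table of width $k$ is such a controller, with the current entry as its memory.

**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge1$ and $m\ge2\cdot10^4$. Start $\mathcal M_k$ at the hub with horizon $T=2m$ and strict budget $4km$. Every controller with $k$ memory states that respects the budget falls short of the optimal value by at least $c\min\{1,T/k\}$.*

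Intuitively, a controller that must never overspend has to round its remaining budget down. That budget is spread over about $k\sqrt m$ integers, so each round wastes about $\sqrt m$. The total waste is a fraction $m/k$ of the spread. The main step of the proof shows that the controller cannot cheaply steer its budget towards the values it can remember.

The theorem also applies to a read-once branching program over $\{0,\dots,8k\}^m$ that accepts only strings of sum at most $4km$. Such a program becomes a controller if we quit whenever paying would leave no accepting continuation. So the width $O(m/\varepsilon)$ of [13] is optimal over large alphabets.

## 7 Concluding Remarks

When only the range of values is bounded, the horizon factor in the pruning guarantee of [4] cannot be removed by any choice of retained levels. Under expected budgets, forcing that factor takes very many states, and Thms. 5 and 7 give much narrower tables for small models with long horizons. Under strict budgets it appears in a model of polynomial size.

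Two gaps remain. For fixed $\varepsilon<1/20$ and $T\le N$, Thm. 3 with $k=T$ gives width $\Omega(\sqrt{\log N})$ under expected budgets, against an upper bound of $O(\log N)$. We also do not know whether the factor $\log^2(1/\varepsilon)$ in Thm. 7 is necessary.

## References

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. In *PODS*, 2012.

[2] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

[3] V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

[4] C. Boutilier and T. Lu. Budget allocation using weakly coupled, constrained Markov decision processes. In *UAI*, pages 52–61, 2016. Numbering follows the extended version.

[5] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

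[6] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *PODS*, 2020.

[7] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda. An FPTAS for #Knapsack and related counting problems. In *FOCS*, 2011.

[8] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28(4), 2014.

[9] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1), 1992.

[10] L. Mandow, J. L. Pérez de la Cruz, and N. Pozas. Multi-objective dynamic programming with limited precision. arXiv:2009.08198, 2020.

[11] L. Mattner and B. Roos. Maximal probabilities of convolution powers of discrete uniform distributions. *Statistics & Probability Letters*, 78, 2008.

[12] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.

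[13] R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM Journal on Computing*, 42(3), 2013.

[14] N. Meuleau, M. Hauskrecht, K.-E. Kim, L. Peshkin, L. P. Kaelbling, T. Dean, and C. Boutilier. Solving very large weakly coupled Markov decision processes. In *AAAI*, 1998.

[15] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[16] P. Sinha and A. A. Zoltners. The multiple-choice knapsack problem. *Operations Research*, 27(3), 1979.

[17] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. Medians and beyond: New aggregation techniques for sensor networks. In *SenSys*, 2004.

[18] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

[19] R. E. Tarjan and J. van Leeuwen. Worst-case analysis of set union algorithms. *Journal of the ACM*, 31(2), 1984.

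## A Appendix: Proofs of Main Results

### Proof of Theorem 3

Let $K=4k$ and $\sigma=1/(K+T)$. The tiers are $0,\dots,K^T-1$. The set of all tiers is the only *window* of depth 0. A window $w$ of depth $t<T$ splits into $K$ equal consecutive windows $w_1<\dots<w_K$ of depth $t+1$.

*Construction.* A *family* of depth $t$ consists of a depth-$t$ window $w$ and $K$ pairs $(r_q,s_q)$, $q=1,\dots,K$, where $r_q$ is an integer and $s_q$ is a state in layer $t$. There is one family of depth 0, with pairs $(q+T,\bot)$. Each family of depth $t<T$ generates the following.

- For each integer $o$ with $|o|<K$, it generates a state $u_o$ in layer $t+1$. For all $j,q\in\{1,\dots,K\}$ with $q-j=o$, this state has a move of tier $\min w_j$, with reward $r_q$ and destination $s_q$.
- For each $j\le K$ and each $r'\in\{0,-1\}^K$, it generates a family of depth $t+1$ with window $w_j$ and pairs $(r'_q,u_{q-j})$.

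This is a tiered BMDP with at most $1+2K\sum_{t<T}(K2^K)^t=2^{O(kT)}$ states.

*Invariant.* Fix a table of width at most $k$. We claim that for each $t\le T$ there are a family of depth $t$ and integers $e_q$, with $\sum_qe_q\ge Kt/2$, such that for all $q$ and all $\rho\in w$,
$$r_q+y(s_q,\rho)\le q+T-t,\qquad r_q+x(s_q,\rho)\ge q+T-t+e_q. \tag{1}$$
For $t=0$, take $e_q=0$.

Suppose Eq. 1 holds at depth $t<T$, and let $\rho\in w_j$. The moves of $u_{q-j}$ with tier at most $\rho$ have indices $q'\le q$, and they include the move with index $q$. By Obs. 2(b) and Eq. 1,
$$y(u_{q-j},\rho)\le q+T-t,\qquad x(u_{q-j},\rho)\ge q+T-t+e_q .$$

Call $(j,q)$ *protected* if $y(u_{q-j},\max w_j)=q+T-t$. Protected pairs with the same difference $o=q-j$ give distinct positive values of $y(u_o,\cdot)$. By Obs. 2(a), there are at most $(2K-1)k<K^2/2$ protected pairs in all. Choose a $j$ that occurs in at most $K/2$ of them.

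If $(j,q)$ is protected, put $r'_q=-1$ and $e'_q=e_q$. Otherwise $y(u_{q-j},\rho)\le q+T-t-1$ throughout $w_j$, and we put $r'_q=0$ and $e'_q=e_q+1$. The family given by $j$ and $r'$ satisfies Eq. 1 at depth $t+1$, and $\sum_q e'_q\ge K(t+1)/2$. This proves the claim.

At depth $T$, some $q$ has $x(s_q,\rho)-y(s_q,\rho)\ge e_q\ge T/2$. Obs. 2(c) completes the proof. ∎

### Proof of Theorem 4

*Construction.* Let $\sigma=1/(3RT+T^2)$ and $\alpha=1$. The tiers are $0,\dots,RT2^T-1$. In layer $t$, tier $\rho$ belongs to the *step* $j_t(\rho)=\lfloor\rho/2^{T-t}\rfloor$ and the *window* $w_t(\rho)=\lfloor j_t(\rho)/T\rfloor$. Thus $j_{t-1}=\lfloor j_t/2\rfloor$ and $w_{t-1}=\lfloor w_t/2\rfloor$.

Layer $t\ge1$ has a state $s=[t,a]$ for each integer $a$ with $-2R<a<R2^t$. This gives at most $2R2^t$ states in layer $t$, and at most $3R2^T$ in all. Define
$$\beta(s,\rho)=\Big\lfloor\frac{w_t(\rho)-a}{2}\Big\rfloor,\qquad f(s,\rho)=j_t(\rho)-Ta+T\beta(s,\rho)+T(T+1-t),$$
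and put $f(\bot,\cdot)=0$.

A tier $\rho$, and its step, are *active* at $s$ if $w_t(\rho)-a\in\{0,2,\dots,2R-2\}$. We then call $\beta=\beta(s,\rho)$ its *row*. For an active tier,
$$3T\beta\le f(s,\rho)-T(T+1-t)<3T\beta+T. \tag{2}$$

State $s$ has one move for each active step. Its tier is the first tier $\rho$ of that step. Its destination is $s'=[t-1,\,w_{t-1}(\rho)-2\beta]$, or $\bot$ if $t=1$. Its reward is $f(s,\rho)-f(s',\rho)$, an expression that is constant over the step.

If $t\ge2$, every tier of the step is active at $s'$, in the same row. By Eq. 2, rewards are negative above layer 1 and less than $1/\sigma$ in layer 1. So the BMDP is tiered. Following the move of $\rho$'s own step in every layer shows that $x(s,\rho)\ge f(s,\rho)$ for active $\rho$.

*Earlier rows are much worse.* We show by induction on $t$ that $x(s,\rho)\le f(s,\rho)$ whenever $w_t(\rho)\ge a$. Quitting yields $0\le f(s,\rho)-T$.

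Consider a move of tier $\rho_0\le\rho$ in row $\beta_0$, with destination $s'$. Write $w_t(\rho)-w_t(\rho_0)=2i+\iota$, where $i=\beta(s,\rho)-\beta_0\ge0$ and $\iota\in\{0,1\}$. If $t=1$, the move yields $f(s,\rho_0)\le f(s,\rho)-Ti$. If $t\ge2$, then
$$j_{t-1}(\rho)-j_{t-1}(\rho_0)\le j_t(\rho)-j_t(\rho_0),\qquad \beta(s',\rho)-\beta_0\le\lfloor(i+\iota)/2\rfloor .$$
By the inductive hypothesis at $s'$, the move yields at most
$$f(s,\rho_0)-f(s',\rho_0)+f(s',\rho)\ \le\ f(s,\rho)-T\big(i-\lfloor(i+\iota)/2\rfloor\big).$$
This is at most $f(s,\rho)$, which completes the induction. If $\rho$ is active, then $\iota=0$, so every move in an earlier row yields at most $f(s,\rho)-T$.

*Few steps are protected.* Fix a table of width $k\le RT/8$. For active $\rho$, let $z(s,\rho)=r+y(s',\rho)$, where $r$ and $s'$ belong to the move of $\rho$'s own step. Both $y(s,\cdot)$ and $z(s,\cdot)$ are constant on each step, since all moves in layers up to $t$ have tiers divisible by $2^{T-t}$.

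The moves of one row share a destination. As a function of the step $j$, their reward is a constant plus $\lceil j/2\rceil$, or a constant plus $j$ if $t=1$. In particular it is nondecreasing. With Obs. 2 and the bound on earlier rows, this gives
$$y(s,\rho)\le\max\{z(s,\rho),\,f(s,\rho)-T\}. \tag{3}$$

Call an active step *protected* at $s$ if $y=z>f-T$ on it. Its value of $y$ is then positive and lies in $(f-T,f]$. By Eq. 2, protected steps in different rows have different values. Within a row, $z$ is nondecreasing and rises by at least 1 every two steps. So each value of $y(s,\cdot)$ belongs to at most two protected steps, and $s$ has at most $2k$ protected steps.

*Averaging.* Let $e=f-y$, so that $f(s,\rho)-z(s,\rho)=e(s',\rho)$ and $e(\bot,\cdot)=0$. By Eq. 3 and integrality, for active $\rho$,
$$e(s,\rho)\ge\min\big\{T,\ e(s',\rho)+\mathbf 1[\text{the step of $\rho$ is not protected at $s$}]\big\}. \tag{4}$$

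Draw $\beta\in\{0,\dots,R-1\}$ and a tier $\rho$ uniformly and independently, and let $s_t=[t,w_t(\rho)-2\beta]$. The move of $\rho$'s own step at $s_t$ leads to $s_{t-1}$, with $s_0=\bot$. The pair $(s_t,j_t(\rho))$ is uniform over $R^2T2^t$ possibilities, of which at most $2k\cdot2R2^t$ are protected. It is therefore protected with probability at most $4k/(RT)\le1/2$.

Some choice of $(\beta,\rho)$ is thus unprotected in at least $T/2$ layers. For this choice, Eq. 4 gives $x(s_T,\rho)-y(s_T,\rho)\ge T/2$. By Obs. 2(c), the error is at least $\sigma T/4=1/(4(3R+T))\ge1/(16R)$. ∎

### Proof of Theorem 5

*Choosing prices.* For each price $\lambda>0$, backward induction gives a deterministic Markov policy that maximizes value minus $\lambda$ times spend from every node. Its spend and value at $\nu$ lie on the graph of the piecewise-linear concave function $V(\nu,\cdot)$, and both are nonincreasing in $\lambda$. Each breakpoint, including the one at $b=0$, is the unique optimal pair for some price.

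For each of the $NT$ nodes with $t\ge1$, and each multiple $g$ of $\varepsilon/2$ in $[0,1]$, choose prices for the last breakpoint of value at most $g$ and the first of value at least $g$, where these exist. Add a largest price, high enough that every node spends zero. Mixtures of the corresponding policies approximate every VF within $\varepsilon/2$.

List the prices as $\lambda_0>\lambda_1>\cdots$. There are at most $7NT/\varepsilon\le2^L$ of them, where $L=\lceil\log(7NT/\varepsilon)\rceil$. Let $b_\nu(m)$ and $v_\nu(m)\in[0,1]$ be the spend and value at $\nu$ for price $\lambda_m$. Both are nondecreasing in $m$.

*Choosing entries.* Let the rank $h(m)$ be the number of trailing zeros of $m$ in binary, with $h(0)=L$. Between any two indices of equal rank lies one of higher rank. Put $\delta=\varepsilon/(4L)$ and
$$\phi_\nu(m)=\lfloor v_\nu(m)/\delta\rfloor+h(m).$$
Let $\kappa_\nu(m)$ be the first maximizer of $\phi_\nu$ on $\{0,\dots,m\}$. The function $\phi_\nu$ is integer-valued and strictly increasing on the image of $\kappa_\nu$. That image therefore has at most $1/\delta+L+1\le6L/\varepsilon$ elements.

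Suppose $m'=\kappa_\nu(m)\ne m$. Since $v_\nu(m')\le v_\nu(m)$ and $\phi_\nu(m')\ge\phi_\nu(m)$, we have $h(m')\ge h(m)$. Equality is impossible, because an intermediate index of higher rank would have a larger $\phi_\nu$ than $m'$. Hence
$$v_\nu(m)-v_\nu(m')\le\delta\big(h(m')-h(m)+1\big)\le2\delta\big(h(m')-h(m)\big). \tag{5}$$

The table has one entry at $\nu$ for each $m$ in the image of $\kappa_\nu$. This entry takes the action for price $\lambda_m$, and names entry $\kappa_{\nu'}(m)$ at each successor $\nu'$.

*Error.* We claim that for every $m$, entry $\kappa_\nu(m)$ has spend at most $b_\nu(m)$ and value at least $v_\nu(m)-2\delta(L-h(m))$. This is clear at stage 0. At a later stage, apply the claim at the successors with index $m'=\kappa_\nu(m)$. The entry then has spend at most $b_\nu(m')\le b_\nu(m)$ and value at least $v_\nu(m')-2\delta(L-h(m'))$. Eq. 5 gives the claim.

The error is thus at most $\varepsilon/2+2\delta L=\varepsilon$. Entry 0 is exactly $(0,V(\nu,0))$. ∎

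### Proof of Lemma 6

We keep the policies in groups, which start as singletons of rank $h=0$. We process nodes in order of decreasing stages to go, and maintain three invariants:

1. A group of rank $h$ has at least $2^h$ members.
2. No member's spend has increased, and each has lost at most $2\delta h$ in value.
3. If one member's spine passes through an unprocessed node, then all do. They have the same tail there, and it is a tail of an original policy.

At node $\nu$, order the groups passing through it by the spend of their tails, cheapest first. Give a group with tail value $v$ the score $\lfloor v/\delta\rfloor+h$.

Suppose a group $G'$ precedes a group $G$ and has at least the same score. Replace the tails of $G$ at $\nu$ by the tail of $G'$, and unite the groups in the position of $G'$. The union has rank $\max\{h,h'\}$ if $h\ne h'$, and rank $h+1$ otherwise. Invariants 1 and 3 are preserved, and no spend increases.

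Members of $G$ lose at most $\max\{0,v-v'\}$, since the change at $\nu$ is multiplied by the probability of reaching it along the spine. There are three cases:

- If $h'>h$, then $v-v'<\delta(h'-h+1)\le2\delta(h'-h)$.
- If $h'=h$, then $v-v'<\delta$ and the rank rises by one.
- If $h'<h$, then $v'>v$.

So invariant 2 is preserved as well.

Repeat until the scores are strictly increasing. At most $1/\delta+\log n+1$ groups then pass through $\nu$. Later replacements act on whole groups, so each of these contributes one tail at $\nu$ to the final result. Since $h\le\log n$, the bound on the loss follows. ∎

### Proof of Theorem 7

One pair (spend, value) *dominates* another if it has no greater spend and no smaller value. A pair is *covered* at $\nu$ if an entry at $\nu$ dominates it. Call a table *$(e,d)$-good* if it meets two conditions at every node $\nu$:

- It contains the entry $(0,V(\nu,0))$.
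- If a deterministic policy from $\nu$ has spend $b$ and value $v$, then $(b,v-e)$ is dominated by a mixture of two covered pairs whose values differ by at most $d$.

Thm. 5 gives an $(\varepsilon/3,1)$-good table. Indeed, an optimal mixture needs only two entries, and an entry of negative value can be replaced by the zero-spend entry. Also, an $(e,d)$-good table has error at most $e+d$ in the deterministic model, since we may use the cheaper of the two pairs.

*Extending a table.* Let $P$ be $(e,d)$-good and let $0<\delta\le1$. For each node with $t\ge1$ and each multiple $g$ of $\delta$ in $[0,1]$, choose a cheapest spine policy over $P$ of value at least $g$, if one exists. Break ties in favor of higher value.

Every node has a zero-spend spine policy of nonnegative value. A chosen policy therefore has no tail of negative value, since replacing that tail would improve it. Apply Lemma 6 to the at most $2NT/\delta$ chosen policies, and add all resulting tails to $P$ as entries.

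This gives a table $P'$ whose width is larger by at most $1/\delta+\log(2NT/\delta)+1$. Put $\eta=\delta+2\delta\log(2NT/\delta)$. For every spine policy over $P$ with spend $b$ and value $v$, the pair $(b,v-\eta)$ is covered in $P'$.

*The table $P'$ is $(e+\eta,d/2)$-good.* Take a deterministic policy with spend $b$ and value $v$, and follow it along most likely successors. This gives
$$(b,v)=z_0+\sum_jq_j(b_j,v_j).$$
Here $z_0$ is the contribution of the spine, and $j$ ranges over the branches leaving it. Branch $j$ has probability $q_j\le1/2$ and continues with a deterministic policy of spend $b_j$ and value $v_j$. Moreover $\sum_jq_j\le1$.

Each $(b_j,v_j-e)$ is dominated by a mixture of two covered pairs $z_j,z'_j$ whose values differ by at most $d$. Maximize the value of
$$z_0+\sum_jq_j\big((1-\theta_j)z_j+\theta_jz'_j\big)$$
over $\theta_j\in[0,1]$, subject to spend at most $b$. The optimum is at least $v-e$. As in the knapsack relaxation [16], there is a single constraint, so some optimum has at most one fractional coordinate.

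Round that coordinate down and up. The two resulting pairs differ in value by at most $d/2$, and each is dominated by a spine policy over $P$. After their values are lowered by $\eta$, both are covered in $P'$, as required.

*Parameters.* Extend the table $J=\lceil\log(3/\varepsilon)\rceil$ times, with $1/\delta=CJ\varepsilon^{-1}\log(NT/\varepsilon)$. For a large absolute constant $C$ we have $J\eta\le\varepsilon/3$. The final table is $(2\varepsilon/3,\varepsilon/3)$-good and has width $O(J/\delta)$.

If transitions are deterministic, every deterministic policy is a spine policy. One extension with $1/\delta=C\varepsilon^{-1}\log(NT/\varepsilon)$ then gives error at most $\eta\le\varepsilon$. ∎

### Proof of Theorem 9

Let $L=8k+1$, $\mu=4k$, $B=m\mu$ and $W=L\sqrt m$. Let $X_1,\dots,X_m$ be the offers, drawn for every round whether or not the controller has quit, and let $S_t=X_1+\dots+X_t$.

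*The law of $S_t$.* This law is symmetric about $t\mu$. It is unimodal, because convolution preserves log-concavity. Mattner and Roos [11] show that for $t\neq2$ its largest atom is less than $\sqrt{6/(\pi(L^2-1)t)}$, and for $t=2$ that atom is $1/L$. Hence
$$\max_z\Pr(S_t=z)\le\frac{2}{L\sqrt t}. \tag{6}$$
By unimodality, shifting $S_t$ by an integer $D\ge0$ changes its law by at most $\min\{1,2D/(L\sqrt t)\}$ in total variation.

By Eq. 6, the points within $L\sqrt t/16$ of the mean carry mass at most $1/2$. By Chebyshev's inequality, the points farther than $L\sqrt t$ carry mass at most $1/12$. The remaining points, at most $2L\sqrt t$ in number, carry mass at least $5/12$. Symmetry and unimodality now give
$$\Pr(S_t=z)\ge\frac1{5L\sqrt t}\quad\text{for integers } z \text{ with } |z-t\mu|\le\frac{L\sqrt t}{16}. \tag{7}$$

*Loss as wasted budget.* Put $Y_0=B$. If the controller is at the hub after round $t\ge1$, let $Y_t$ be the largest future spend that has positive probability from its current memory state. Then $Y_t$ lies in a fixed set $G_t$ of at most $k$ nonnegative integers. If the controller has quit, let $Y_t=-\infty$. Put $Z_t=Y_{t-1}-X_t$. Since the budget is respected, $Y_t\le Z_t$ almost surely.

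Let $\Phi_t(b)=\Pr(S_{m-t}\le b)$. The optimal value is $\Phi_0(B)$, and the controller's payoff is $\Phi_m(Y_m)$. Also $\mathbb E\,\Phi_t(Z_t)=\mathbb E\,\Phi_{t-1}(Y_{t-1})$. The controller's loss is therefore
$$\ell=\sum_{t=1}^m\mathbb E\big[\Phi_t(Z_t)-\Phi_t(Y_t)\big],$$
and every bracketed term is nonnegative. We may assume $\ell\le10^{-7}$.

Let $h=\lfloor m/10^4\rfloor\ge2$. For $t\le h$, let $A_t$ be the event that $|Z_s-(m-s)\mu|\le W/48$ for all $s\le t$. Define the waste $D_t$ to be $Z_t-Y_t\in[0,\infty]$ on $A_t$, and 0 elsewhere. Put $d_t=\mathbb E\min\{1,D_t/W\}$.

Since $m-t\ge m/2$, Eq. 7 gives $S_{m-t}$ mass at least $1/(5W)$ at every integer within $W/24$ of its mean. So $\Phi_t(Z_t)-\Phi_t(Y_t)\ge\min\{D_t,W/48\}/(5W)$, and
$$\sum_{t\le h}d_t\le240\,\ell. \tag{8}$$

*The event $A_h$ is likely.* Let $Z'_t=B-S_t-\sum_{s<t}D_s$, which equals $Z_t$ on $A_{t-1}$. By induction on $t$, the event $A_h$ holds if both $\max_{t\le h}|S_t-t\mu|$ and $\sum_{t\le h}D_t$ are at most $W/96$. By Kolmogorov's inequality, the first condition fails with probability at most $768h/m<0.08$. By Markov's inequality and Eq. 8, the second fails with probability at most $96\cdot240\,\ell<0.01$. Hence $\Pr(A_h)\ge0.9$.

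*Little waste means little steering.* Let $\Delta_t$ be the total variation distance between the laws of $Z'_t$ and $B-S_t$. Subtract $D_1,D_2,\dots,D_{t-1}$ from $B-S_t$ one at a time, in this order. Given the history through round $s$, the variables before and after subtracting $D_s$ are translates of $-(X_{s+1}+\dots+X_t)$ that differ by $D_s$. Using the trivial bound 1 when $D_s=\infty$, we get
$$\Delta_t\le\sum_{s<t}\mathbb E\min\Big\{1,\frac{2D_s}{L\sqrt{t-s}}\Big\}\le\sum_{s<t}2\sqrt{\frac m{t-s}}\;d_s .$$
Summing over $t$, and using Eq. 8 and $m\le2\cdot10^4h$, gives
$$\sum_{t\le h}\Delta_t\le4\sqrt{mh}\cdot240\,\ell\le h/8. \tag{9}$$

*Waste is frequent.* Let $u=\lfloor\sqrt{h/2}\rfloor\ge1$ and $E_t=G_t+\{0,\dots,u-1\}$. For $t>h/2$, Eq. 6 gives
$$\Pr(B-S_t\in E_t)\le\frac{2ku}{L\sqrt t}\le\frac14 .$$
If $A_h$ holds and $Z'_t\notin E_t$, then $D_t\ge u$, because either $Y_t\in G_t$ or the controller quits. By Eq. 9,
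$$\sum_{h/2<t\le h}\Pr(D_t\ge u)\ \ge\ \frac h2\,(0.9-0.25)-\frac h8\ \ge\ \frac h8 .$$

Since $u\le W$, Eq. 8 yields $240\,\ell\ge hu/(8W)$. Finally, $h=\Omega(m)$, $u=\Omega(\sqrt m)$ and $W\le9k\sqrt m$, so $\ell=\Omega(m/k)$. ∎
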